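\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ep}{\epsilon}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\odd}{{\rm odd}}

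\begin{document}
\title{Hawkes limits of kinetic hard-sphere collision records in high
dimension and the time scale of the cumulant obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hawkes processes have been proposed as reference models for the times and
pair labels of hard-sphere collisions. With positive kernels, their cumulants
obey an inequality that kinetic estimates violate. We derive a Hawkes model
from the collision rule in the limit of large dimension \(d\), and find how
long a record must be before the conflict can be detected. We treat two
Markov descriptions at equilibrium: the Kac gas of a fixed number \(N\geq4\)
of hard spheres, and a tagged sphere of fixed mass governed by the linear
Boltzmann equation. In both, the record is close in total variation to an
explicit stationary Hawkes process on windows of \(o(d^2)\) mean collision
times, and this order is sharp. For the tagged sphere the kernel is a positive
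exponential. For the gas the intensity is clipped at zero and the kernel is
signed, with inhibition between disjoint pairs. We also study the distance
from the record to the class of all Poisson cluster processes. It passes from
\(0\) to \(1-1/\ee\) at windows of order \(d^2\) for the tagged sphere and of
order \(d\) for the gas.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An observer who sees which particles collide, and when, learns something
about their velocities. A particle that has collided often is probably fast,
and is likely to collide again soon. The record therefore appears to excite
itself. Hern\'andez Ru\'iz \cite{HR} proposed a Hawkes process indexed by
particle pairs as a reference law for this record, and separated its
fluctuations into global, tagged particle and cycle modes. Kinetic theory
fixed the mean rate, while the kernels remained free. The same work showed
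that positive kernels force the long-time cumulant rates to satisfy
\(c_3\geq c_2\), contrary to the Sonine estimates of Visco, van Wijland and
Trizac \cite{VWT}. We ask whether there is nevertheless a regime in which the
collision rule selects the kernels and the model describes the whole record.
We also ask how long a record must be before the obstruction becomes visible.

We answer both questions as the dimension \(d\) tends to infinity, for two
kinetic models at equilibrium. The first is the Kac gas of \(N\) hard spheres
\cite{Kac}, with \(N\geq4\) fixed. Its record is approximated by the clipped
signed pair process of \cite{HR}, with one exponential kernel per mode and
with gains
\begin{equation}\label{eq:gains}
 \kappa_G=0,\qquad \kappa_P=1-\sqrt{\frac89},\qquad
 \kappa_C=1-\sqrt{\frac{8N-8}{8N-7}}.
\end{equation}
The second is a tagged sphere whose mass is \(m\) times that of the particles
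of a Maxwellian background. Its record is approximated by a positive
exponential Hawkes process with branching ratio
\begin{equation}\label{eq:eta}
 \eta=1-\sqrt{\frac{8m}{8m+1}}.
\end{equation}
Every subcritical positive branching ratio occurs for exactly one mass. In
both models the total variation error on a window of \(T\) mean collision
times is at most \(C\sqrt{T+d\log d}/d\), where \(C\) depends on \(N\) or
\(m\). The error tends to one when \(T/d^2\to\infty\). The collision rates
relax in a time of order \(d\), so the approximation holds over a diverging
number of relaxation times.

The obstruction of \cite{HR} comes from the Poisson cluster representation
\cite{HO}. We therefore compare the record with all Poisson cluster processes
at once. For the tagged sphere, none is accurate beyond order \(d^2\). In this
sense a single exponential kernel is already optimal. For the gas, none is
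accurate beyond order \(d\), so negative kernels extend the range of validity
by a factor of \(d\). Beyond these thresholds the distance to the cluster class
tends to exactly \(1-1/\ee\).

Hawkes \cite{Hawkes} observed that self-excitation and a hidden random rate
can give the same second-order statistics. Sinzger-D'Angelo and Koeppl
\cite{SK} use the Hawkes intensity as a linear approximate filter for a hidden
rate. Petrillo \cite{Petrillo} shows that, among nonzero continuous
nonnegative kernels, only exponentials give a Hawkes process that is also a
Cox process. Jung and Lee \cite{JL} use third cumulants to separate excitation
from a common signal. The kernel below is that of a Kalman--Bucy filter
\cite{KB}, and the near optimality of such filters under diffusion
approximations is a classical subject \cite{LR}. Our problem needs a further
estimate. The observed events are the jumps of the hidden state, and we need
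the error of the linear filter to its exact order, uniformly in time. On the
kinetic side, \cite{VWT} gives approximate cumulants and large deviations of a
single count. We know of no earlier derivation of a Hawkes law for a collision
record.

Section~\ref{sec:models} defines the records and their Hawkes counterparts.
Section~\ref{sec:slow} studies the variables that control the collision
rates. The Hawkes limit is proved in Sec.~\ref{sec:limit}, and the time scales
of the obstruction in Sec.~\ref{sec:obstruction}.
Section~\ref{sec:comparison} compares the constants with results in low
dimension, and Sec.~\ref{sec:conclusion} concludes.

\section{Collision records and their Hawkes counterparts}\label{sec:models}

\subsection{Two kinetic descriptions}

Let \(d\geq2\), and let \(\dd\hat n\) be the uniform probability on
\(\mathbb S^{d-1}\).

\begin{definition}[The gas]
The state \(v=(v_1,\ldots,v_N)\) lies on the sphere \(\sum_iv_i=0\),
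\(\sum_i|v_i|^2=(N-1)d\), with uniform law \(\pi\). The label set \(\cE\)
consists of the \(M=\binom N2\) pairs. At a rate proportional to
\(|(v_i-v_j)\cdot\hat n|\dd\hat n\), the particles of the pair \(\{i,j\}\)
exchange their velocity components along \(\hat n\).
\end{definition}

\begin{definition}[The tagged sphere]
The state is \(v\in\bR^d\), and \(\pi\) is the centered Gaussian law with
covariance \(I/m\). The set \(\cE\) has one element. Let \(\phi\) be the
standard Gaussian density. At a rate proportional to
\(|(v-v_*)\cdot\hat n|\phi(v_*)\dd v_*\dd\hat n\), the state jumps to
\[
 v'=v-\frac2{m+1}\{(v-v_*)\cdot\hat n\}\hat n .
\]
\end{definition}

In both models, \(J_e(v,\dd v')\) denotes the jump kernel with label \(e\),
and \(r_e=J_e1\) is its total rate. We choose the unit of time so that
\(\pi(r_e)=1\). For fixed \(\hat n\), a collision is an involution that
preserves the equilibrium law and the modulus of the normal relative velocity.
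Hence
\begin{equation}\label{eq:reversible}
 \pi(\dd v)J_e(v,\dd v')=\pi(\dd v')J_e(v',\dd v).
\end{equation}
Let \(V(t)\), \(t\in\bR\), be the stationary process, with generator
\(\cL=\sum_e(J_e-r_e)\). Its \emph{record} \(\cN=(\cN_e)_{e\in\cE}\) consists
of the counting measures of the jumps with each label. We write \(\bP_T\) for
the law of the record on \((0,T]\). By the innovation theorem \cite{Bremaud},
the intensity of the record given its own past is
\[
 \widehat r_e(t)=\bE\bigl[r_e(V(t^-))\bigm|\cN|_{(-\infty,t)}\bigr].
\]
Distances are measured by \(\|\bP-\bQ\|=\sup_A|\bP(A)-\bQ(A)|\). Constants
\(c,C\) may depend on \(N\) or \(m\), but not on \(d\) or \(T\).

\subsection{The kernels}

We recall the decomposition of \(\bR^\cE\) for pairs from \cite{HR}. Put
\((Bz)_i=\sum_{j\neq i}z_{ij}\). The global space \(U_G\) consists of the
constant vectors, the cycle space is \(U_C=\ker B\), and the tagged particle
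space \(U_P\) is the orthogonal complement of their sum. The matrix
\(A_1=B^\top B-2I\), which joins pairs sharing one particle, has eigenvalue
\(N-4\) on \(U_P\) and \(-2\) on \(U_C\). For equal, sharing and disjoint
pairs, the entries of the orthogonal projectors are
\begin{equation}\label{eq:entries}
\begin{aligned}
 P_P:&\quad \frac2N,&&\frac{N-4}{N(N-2)},&&-\frac4{N(N-2)},\\
 P_C:&\quad \frac{N-3}{N-1},&&-\frac{N-3}{(N-1)(N-2)},&&\frac2{(N-1)(N-2)}.
\end{aligned}
\end{equation}

Define a space \(U\) and commuting positive operators \(\Sigma,\gamma\) on it
by
\begin{equation}\label{eq:parameters}
\begin{aligned}
 \text{gas:}&\quad U=U_P\oplus U_C,&
 \Sigma&=\tfrac N8P_P+\tfrac14P_C,&\gamma&=2NP_P+4(N-1)P_C,\\
 \text{tagged sphere:}&\quad U=\bR,&
 \Sigma&=2\alpha^2,&\gamma&=16\alpha(1-2\alpha),
\end{aligned}
\end{equation}
where \(\alpha=1/(2m+2)\). Let \(\Pi\) be the orthogonal projector from
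\(\bR^\cE\) onto \(U\), and set
\begin{equation}\label{eq:riccati}
 \beta=(\gamma^2+2\gamma\Sigma)^{1/2},\qquad
 \Theta=(\beta+\gamma)^{-1},\qquad
 S=\beta-\gamma=2\gamma\Sigma\Theta .
\end{equation}

\begin{definition}[Hawkes counterpart]
Let \(h(t)=d^{-1}S\ee^{-\beta t/d}\Pi\). We denote by \(\bQ_T\) the law on
\((0,T]\) of the stationary point process with intensity vector
\begin{equation}\label{eq:hawkes}
 \lambda(t)=\Bigl[\one+\int_{(-\infty,t)}h(t-s)
 \{\cN(\dd s)-\one\dd s\}\Bigr]_+ ,
\end{equation}
where the positive part is taken in each coordinate.
\end{definition}

For the tagged sphere, \(2\Sigma/\gamma=1/(8m)\). Thus \eqref{eq:hawkes} is a
positive linear Hawkes process with branching ratio \eqref{eq:eta} and baseline
\(1-\eta\). For the gas the baseline is one, and
\[
 h(t)=\frac1d\sum_{a\in\{P,C\}}\kappa_a\beta_a\ee^{-\beta_at/d}P_a,\qquad
 \beta_P=\frac{3N}{\sqrt2},\qquad \beta_C=\sqrt{2(N-1)(8N-7)},
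\]
with the gains \eqref{eq:gains}. Since \(\kappa_P\beta_P>0.12N\),
\(\kappa_C\beta_C<1/4\) and \(\beta_C>\beta_P\), Eq.~\eqref{eq:entries} shows
that the kernel between disjoint pairs is negative at every lag.

Put \(\bar h(t)=\sum_f|h_{ef}(t)|\) and \(\rho=\int_0^\infty\bar h\). For the
tagged sphere, \(\rho=\eta\). For the gas, the absolute row sums in
\eqref{eq:entries} are less than four, so
\(\rho\leq4(\kappa_P+\kappa_C)<1/3\). Theorem~7 of \cite{BM} gives a unique
stationary solution with finite mean intensity whenever the link is
1-Lipschitz and the matrix \(\int|h|\) has spectral radius below one. Hence
\(\bQ_T\) is well defined. Its mean rates are at most \(1/(1-\rho)\).

\section{The slow variables}\label{sec:slow}

\subsection{Moments of one collision}

Put \(\ep=d^{-1/2}\). A random variable is \(\cO(\ep^k)\) if its \(L^p\) norm
at equilibrium is at most \(C_p\ep^k\) for every finite \(p\). Define
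\(X=X(v)\in U\), for the gas and the tagged sphere respectively, by
\[
 1+2\ep X_{ij}=\frac{|v_i-v_j|^2}{2d},\qquad\qquad
 \ep X=\alpha(E-1),\quad E=\frac{m|v|^2}d .
\]
For the gas, the conservation laws give \(\sum_eX_e=0\), so \(X\) does lie in
\(U\). For a jump from \(v\) to \(v'\), write \(X(v')=X(v)+\ep\xi\).

\begin{proposition}[Collision moments]\label{prop:moments}
One has \(X=\cO(1)\). For every monomial \(q\) and label \(e\), there are
polynomials \(p_k\), independent of \(d\) and with the parity of \(k\), such
that
\begin{equation}\label{eq:parity}
 J_eq(\xi):=\int q(\xi)J_e(v,\dd v')=\sum_{k=0}^3\ep^kp_k(X)+\cO(\ep^4).
\end{equation}
Moreover, \(J_e\xi=\cO(\ep)\) and
\begin{equation}\label{eq:leading}
 r_e=1+\ep X_e+\cO(\ep^2),\qquad
 \sum_eJ_e\xi=-\ep\gamma X+\cO(\ep^2),\qquad
 \sum_eJ_e\xi\xi^\top=2\gamma\Sigma+\cO(\ep).
\end{equation}
\end{proposition}

\begin{proof}
Consider the gas first. The variable \((1+2\ep X_e)/(N-1)\) has the beta law
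with parameters \(d/2\) and \((N-2)d/2\). Hence \(X=\cO(1)\), and Stirling's
formula gives
\begin{equation}\label{eq:gas-rate}
 r_e=\{1+{\rm const}\cdot\ep^2+O(\ep^4)\}\sqrt{1+2\ep X_e}.
\end{equation}
For \(e=\{i,j\}\), put \(g=v_i-v_j\) and \(b_k=v_i+v_j-2v_k\). The only
nonzero coordinates of \(\xi\) are
\[
 \xi_{ik}=-\xi_{jk}=-\tfrac14(g\cdot\hat n)(b_k\cdot\hat n),\qquad k\notin e .
\]
Given the collision, \(\hat n\) has density proportional to
\(|g\cdot\hat n|\). Replace \(\hat n\) by a standard Gaussian vector with the
same weight. By homogeneity, this multiplies each moment of order \(p\) of
\(\xi\) by \((d+1)(d+3)\cdots(d+2p-1)\). The product
\((g\cdot\hat n)(b_k\cdot\hat n)\) becomes \(z^2g\cdot b_k+zG_k\). Here \(z\)
has density proportional to \(|z|\ee^{-z^2/2}\), so \(\bE z^2=2\), and \(G\) is
an independent centered Gaussian vector with
\[
 \bE G_kG_l=|g|^2\,b_k\cdot b_l-(g\cdot b_k)(g\cdot b_l).
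\]
Each scalar product is \(d\) times an affine function of \(\ep X\). A
conditional moment of order \(p\) of \(\xi\) is therefore a fixed polynomial in
\(\ep X\), multiplied by \(d^p/\{(d+1)\cdots(d+2p-1)\}\). Together with
\eqref{eq:gas-rate}, this proves \eqref{eq:parity}.

Since \(g\cdot b_k=4d\ep(X_{ik}-X_{jk})\), we obtain
\(J_e\xi_{ik}=2\ep(X_{jk}-X_{ik})+\cO(\ep^2)\). Summing over \(e\) gives the
leading term \(2\ep\{A_1-2(N-2)\}X=-\ep\gamma X\). At \(X=0\), we have
\(|g|^2=2d\), \(g\cdot b_k=0\) and \(b_k\cdot b_l=(2+4\delta_{kl})d\). Thus
\(J_e\xi_{ik}\xi_{il}=\delta_{kl}+1/2+\cO(\ep)\). For \(x\in U\), the leading
term of \(\sum_eJ_e(x\cdot\xi)^2\) is
\[
 \sum_{i<j}\Bigl[\sum_{k\neq i,j}(x_{ik}-x_{jk})^2
 +\tfrac12\{(Bx)_i-(Bx)_j\}^2\Bigr]
 =x\cdot\Bigl\{2(N-2)-A_1+\frac N2(A_1+2)\Bigr\}x .
\]
The last matrix has eigenvalues \(N^2/2\) on \(U_P\) and \(2(N-1)\) on
\(U_C\), as does \(2\gamma\Sigma\).

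For the tagged sphere, \(m|v|^2\) is chi-squared with \(d\) degrees of
freedom. Hence \(X=\cO(1)\), \(\pi(X^2)=\Sigma\) and
\(\pi(X^3)=8\alpha^3\ep\). With \(x=v\cdot\hat n\) and \(x_*=v_*\cdot\hat n\),
the collision rule gives
\[
 \xi=-\tfrac12\alpha\gamma\,(x-x_*)(mx+x_*).
\]
The constant that normalizes the rate is independent of \(d\), because
\(x-x_*\) has the same equilibrium law in every dimension. Given \(v\), we
have \(x=\sqrt{E/m}\,z\), where \(z\) has density proportional to
\((1-z^2/d)_+^{(d-3)/2}\). This density equals
\(\phi(z)\{1+p(z)/d\}+O(d^{-2})\) in \(L^1\) with any polynomial weight, for a
fixed polynomial \(p\). It follows that
\[
 J\xi^j=F_j(E)+\ep^2\widetilde F_j(E)+\cO(\ep^4),
\]
where \(F_j,\widetilde F_j\) are smooth near \(1\) and polynomially bounded on
\([0,\infty)\). Taylor expansion at \(E=1\) proves \eqref{eq:parity}.

The function \(F_j\) is computed with \(x\) Gaussian of variance \(E/m\). Then
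\(g=x-x_*\) satisfies \(\bE|g|^3=2\Var(g)\bE|g|\), and its covariance with
\(mx+x_*\) is \(E-1\). Gaussian regression gives
\begin{equation}\label{eq:tagged-moments}
 F_0=\sqrt{1+2\ep X},\qquad F_1=-\ep\gamma X F_0,\qquad
 F_2(1)=\frac{\alpha^2\gamma^2(m+1)^2}{2m}=2\gamma\Sigma .
\end{equation}
These identities imply \eqref{eq:leading}.
\end{proof}

\begin{remark}[Mechanical meaning of the modes]
In the gas, the global component of \(X\) is frozen by the conservation laws.
Its tagged particle component encodes the individual kinetic energies. Its
cycle component encodes scalar products of relative velocities, since
\[
 X_{ij}-X_{jk}+X_{kl}-X_{li}=-\tfrac12\ep\,(v_i-v_k)\cdot(v_j-v_l).
\]
\end{remark}

\subsection{Gaussian averages}

The past enters \eqref{eq:hawkes} through
\begin{equation}\label{eq:y}
 y(t)=\ep\int_{(-\infty,t]}\ee^{-\ep^2\beta(t-s)}\Pi\{\cN(\dd s)-\one\dd s\},
 \qquad \lambda(t)=[\one+\ep Sy(t^-)]_+ .
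\end{equation}
Unless stated otherwise, these functionals are evaluated on the collision
record. The variable \(y^0(t)=y(t)-\ee^{-\ep^2\beta t}y(0)\) depends only on
the record in \((0,t]\). We also put
\(Z(\tau)=\ep\{\cN(0,\tau d]-\tau d\,\one\}\).

Let \(\langle\cdot\rangle\) denote the average under the invariant law of the
Ornstein--Uhlenbeck generator
\[
 \cA=-\gamma x\cdot\nabla_x+\tr(\gamma\Sigma\nabla_x^2)
 +(x-\beta y)\cdot\nabla_y+\tfrac12\Delta_y
\]
on \(U\times U\). This law is centered and Gaussian. By \eqref{eq:riccati},
its covariances are
\begin{equation}\label{eq:covariances}
 \langle xx^\top\rangle=\Sigma,\qquad
 \langle xy^\top\rangle=\Sigma\Theta,\qquad
 \langle yy^\top\rangle=(2\gamma)^{-1}.
\end{equation}
Let \(x(\tau)\) be the first component of the stationary process. Define
\(Z^\infty(\tau)\) as \(\int_0^\tau x\) plus an independent standard Brownian
motion in \(\bR^\cE\). The next proof is a comparison of generators, as in
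\cite{Barbour}.

\begin{proposition}[Gaussian averages]\label{prop:gauss}
(i) For every polynomial \(p\), one has
\(\bE p(X,y)=\langle p\rangle+O(\ep)\). If \(p\) is even, the error is
\(O(\ep^2)\). If \(d\to\infty\) and \(T/d\to\infty\), the average of
\(p(X,y)\) over a window of length \(T\) tends to \(\langle p\rangle\) in
probability.

(ii) Fix \(\tau_1,\ldots,\tau_k\geq0\). If \(f\) is smooth and has, with all
its derivatives, polynomial growth, then
\[
 \bE f(Z(\tau_1),\ldots,Z(\tau_k))
 =\bE f(Z^\infty(\tau_1),\ldots,Z^\infty(\tau_k))+O(\ep).
\]
The error is uniform over functions with common growth bounds.
\end{proposition}

\begin{proof}
In \eqref{eq:y}, split \(\cN(\dd s)-\one\dd s\) into a martingale increment
and \((r-\one)\dd s\). The second part contributes \(\cO(1)\) by
\eqref{eq:leading} and Minkowski's inequality. The first has bracket
\(\cO(1)\) and jumps at most \(\ep\), so it contributes \(\cO(1)\) by the
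Burkholder--Rosenthal inequality. Thus \(y=\cO(1)\). Likewise
\(Z(\tau)=\cO(1)\) for bounded \(\tau\).

The stationary Markov process \((V,y)\) has generator
\[
 \cG p=\sum_eJ_e\{p(X+\ep\xi,y+\ep\Pi\one_e)-p(X,y)\}
 -(\ep\Pi\one+\ep^2\beta y)\cdot\nabla_yp ,
\]
where \(\one_e\) is a coordinate vector. Expand \(p\) and apply
Proposition~\ref{prop:moments}. The terms of order \(\ep\) cancel. The mixed
second derivatives have coefficients \(\cO(\ep^3)\), because
\(J_e\xi=\cO(\ep)\). Therefore
\begin{equation}\label{eq:generator}
 \cG p=\ep^2\cA p+\ep^3\cA_1p+\cO(\ep^4),
\end{equation}
where \(\cA_1p\) is a polynomial independent of \(d\). A term of order
\(\ep^{j+k}\) contains \(j\) derivatives and a coefficient with the parity of
\(k\). Hence \(\cA_1\) reverses parity.

The polynomial
\(q=-\int_0^\infty(\ee^{\tau\cA}p-\langle p\rangle)\dd\tau\) solves
\(\cA q=p-\langle p\rangle\), and it is even when \(p\) is even. Stationarity
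gives \(\bE\cG q=0\), and so
\[
 \bE p-\langle p\rangle=-\ep\,\bE\cA_1q+O(\ep^2).
\]
This proves the \(O(\ep)\) bound. If \(p\) is even, then \(\cA_1q\) is odd, and
that bound gives \(\bE\cA_1q=O(\ep)\). The martingale
\(q|_0^T-\int_0^T\cG q\dd t\) has variance \(O(\ep^2T)\). Dividing by
\(\ep^2T\) and using \eqref{eq:generator} proves the statement on time
averages.

For (ii), let \(\cA_0\) be the generator of \((x,Z^\infty)\). On the stated
class of functions, Taylor's formula shows that the generator of \((V,Z)\) in
the time \(\tau\) sends \(f(X,Z)\) to \(\cA_0f+\cO(\ep)\). The Gaussian
semigroup \(\ee^{\tau\cA_0}\) preserves this class, with uniform bounds for
bounded \(\tau\). Apply Dynkin's formula to \(\ee^{(\tau_k-\tau)\cA_0}f\) on
the last time interval, with the earlier values of \(Z\) as parameters, and
repeat on the preceding intervals. Up to an error \(O(\ep)\), we are left with
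the expectation of a function of \(X(V(0))\) in the same class. For such a
function, the solution \(q\) constructed above belongs to the class by Mehler's
formula. Then \(\pi(\cL q)=0\) gives a final error \(O(\ep)\).
\end{proof}

\section{The Hawkes limit}\label{sec:limit}

\subsection{An entropy inequality}

The intensity \(\widehat r\) solves a nonlinear filtering problem. We avoid
solving it by guessing the velocities from the record, backward in time, and
bounding the entropy cost of the guess. The argument belongs to the
variational approach to filtering \cite{MN}; backward trial laws are used for
numerical inference in \cite{CSRD}. Put \(\Phi(a,b)=a\log(a/b)-a+b\).

\begin{proposition}[Backward reconstruction]\label{prop:entropy}
Let \(\widetilde\lambda_e(y)\in[1/2,3/2]\) be continuous. Let \(u(y;v,v')\) be
bounded, measurable, continuous in \(y\), and antisymmetric in \((v,v')\).
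Define
\begin{align*}
 \omega_e(v,y)&=\log\Bigl\{\frac1{r_e(v)}\int
 \ee^{u(y;v,v')}J_e(v,\dd v')\Bigr\},\\
 \Xi(v,y)&=\sum_e\Bigl[\Phi(r_e(v),\widetilde\lambda_e(y))
 +\int\{u(y;v,v')+\omega_e(v',y)\}J_e(v,\dd v')\Bigr].
\end{align*}
Then, at equilibrium,
\(\sum_e\bE\Phi(\widehat r_e,\widetilde\lambda_e(y))\leq\bE\,\Xi(V,y)\).
\end{proposition}

\begin{proof}
A trajectory on \((0,T]\) consists of times \(t_1<\cdots<t_k\), labels
\(e_1,\ldots,e_k\) and successive states \(v^0,\ldots,v^k\). Repeated use of
\eqref{eq:reversible} writes its law as
\[
 \pi(\dd v^k)\prod_{j=1}^kJ_{e_j}(v^j,\dd v^{j-1})\;
 \exp\Bigl\{-\int_0^T\sum_er_e(V(t))\dd t\Bigr\}\dd t_1\cdots\dd t_k .
\]
Construct a second law as follows. Draw a record with intensity
\(\widetilde\lambda(y^0(t^-))\), and put \(y_j=y^0(t_j^-)\). Draw \(v^k\) from
\(\pi\). For \(j=k,\ldots,1\), draw \(v^{j-1}\) from the probability kernel
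\[
 \exp\{u(y_j;v^j,v^{j-1})-\omega_{e_j}(v^j,y_j)\}
 \frac{J_{e_j}(v^j,\dd v^{j-1})}{r_{e_j}(v^j)} .
\]
The logarithm of the density of the first law relative to the second is
\[
 \sum_j\Bigl\{\log\frac{r_{e_j}(v^j)}{\widetilde\lambda_{e_j}(y_j)}
 +u(y_j;v^{j-1},v^j)+\omega_{e_j}(v^j,y_j)\Bigr\}
 -\int_0^T\sum_e(r_e-\widetilde\lambda_e)\dd t .
\]
Reversibility gives \(\pi(J_e\log r_e)=\pi(r_e\log r_e)\). Compensating the
jumps therefore shows that the relative entropy of the two trajectory laws is
\(\int_0^T\bE\,\Xi(V(t),y^0(t))\dd t\).

Relative entropy decreases when the states are discarded. By the likelihood
formula for point processes \cite{Bremaud},
\[
 \int_0^T\sum_e\bE\Phi\bigl(\bE[r_e(V(t))\mid\cN|_{(0,t)}],
 \widetilde\lambda_e(y^0(t))\bigr)\dd t
 \leq\int_0^T\bE\,\Xi(V(t),y^0(t))\dd t .
\]
In each expectation, shift \(t\) to the origin and let \(t\to\infty\) at fixed
\(d\). The conditional rate tends to \(\widehat r_e(0)\) by martingale
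convergence, and the shifted \(y^0\) tends to \(y(0)\) in probability. Apply
Fatou's lemma on the left. On the right, dominated convergence applies because
\(|\Xi|\leq C(1+|r|^2)\). Dividing by \(T\) and letting \(T\to\infty\) proves
the inequality.
\end{proof}

\subsection{Approximation of the record}

\begin{theorem}[Hawkes limit]\label{thm:hawkes}
Consider the gas with fixed \(N\geq4\), or the tagged sphere with fixed
\(m>0\). Let \(\lambda\) be the functional \eqref{eq:hawkes} of its record.
Then
\begin{equation}\label{eq:intensity-error}
 \bE|\widehat r(t)-\lambda(t)|^2\leq\frac C{d^2},\qquad\text{whereas}\qquad
 \lim_{d\to\infty}d\,\bE|\widehat r(t)-\one|^2
 =\tfrac12\tr(S^2\gamma^{-1})>0 .
\end{equation}
For all \(d\geq2\) and \(T>0\),
\begin{equation}\label{eq:tv}
 \|\bP_T-\bQ_T\|\leq C\,\frac{\sqrt{T+d\log d}}d .
\end{equation}
\end{theorem}

\begin{proof}
Let \(\chi\) be the projection of \(\bR\) onto \([-1/2,1/2]\), and put
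\(w=y-\Theta X\). In Proposition~\ref{prop:entropy}, take
\[
 \widetilde\lambda_e=1+\chi(\ep(Sy)_e),\qquad u=\chi(\ell),\qquad
 \ell=\ep\,w\cdot\xi-\tfrac12\ep^2\,\xi\cdot\Theta\xi .
\]
The quantity \(\ell\) is the increment of
\(y\cdot X-\frac12X\cdot\Theta X\) from \(v\) to \(v'\), so \(u\) is
antisymmetric.

We expand \(\Xi\). Below, ``odd'' stands for an odd polynomial in \((X,y)\)
that is independent of \(d\). Each remainder is bounded by a power of
\(1+|y|\) times a function of \(v\) that is \(\cO(\ep^4)\). The truncations
affect only these remainders, since \(|\chi(s)-s|\leq Cs^4\). Uniformly for
\(a\geq0\) and \(b\in[1/2,3/2]\),
\[
 \Phi(a,b)=\frac{(a-b)^2}{2b}-\frac{(a-b)^3}{6b^2}+O(|a-b|^4).
\]
Also, \(\ee^{\chi(\ell)}=1+\ell+\ell^2/2+\ell^3/6+O(\ell^4)\) on \(\bR\).
Proposition~\ref{prop:moments} now gives
\begin{align*}
 \sum_e\Phi(r_e,\widetilde\lambda_e)
 &=\tfrac12\ep^2|X-Sy|^2+\ep^3\,\odd+\cO(\ep^4),\\
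 \sum_eJ_eu&=-\ep^2\{w\cdot\gamma X+\tr(\gamma\Sigma\Theta)\}
 +\ep^3\,\odd+\cO(\ep^4),\\
 J_e(\ee^u-1)&=\ep^2q_e(X,y)+\ep^3\,\odd+\cO(\ep^4).
\end{align*}
Here the \(q_e\) are even polynomials with
\[
 \sum_eq_e=-w\cdot\gamma X-\tr(\gamma\Sigma\Theta)+w\cdot\gamma\Sigma w .
\]

On \(\{r_e\geq1/2\}\), expand \(\omega_e=\log\{1+J_e(\ee^u-1)/r_e\}\). On the
complement, use \(|\omega_e|\leq1/2\) and \(1\leq16|r_e-1|^4\). This gives
\(\omega_e=\ep^2q_e+\ep^3\,\odd+\cO(\ep^4)\). In \(\Xi\), this function is
evaluated at \(v'\). Under the equilibrium law of \((v,y)\) multiplied by
\(J_e(v,\dd v')\), the state \(v'\) has law \(r_e\pi\), and \(y\) and \(\xi\)
have bounded moments. By H\"older's inequality, the remainder still has
expectation \(O(\ep^4)\). Substituting \(X(v')=X+\ep\xi\) in the polynomial
terms, we obtain
\[
 \bE J_e\omega_e=\bE\{\ep^2q_e+\ep^3\,\odd\}+O(\ep^4).
\]
Consequently
\(\bE\,\Xi=\bE\{\ep^2\Xi_2+\ep^3\,\odd\}+O(\ep^4)\), where
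\[
 \Xi_2=\tfrac12|X-Sy|^2-2w\cdot\gamma X-2\tr(\gamma\Sigma\Theta)
 +w\cdot\gamma\Sigma w .
\]

Under the Gaussian law \eqref{eq:covariances}, the vector \(y-\Theta x\) is
independent of \(x\) and has covariance \(\Theta\), while \(x-Sy\) has
covariance \(S\). Hence \eqref{eq:riccati} gives
\[
 \langle\Xi_2\rangle=\tfrac12\tr S-\tr(\gamma\Sigma\Theta)=0 .
\]
By Proposition~\ref{prop:gauss}(i), the even polynomial \(\Xi_2\) has
expectation \(O(\ep^2)\), and the odd polynomial has expectation \(O(\ep)\).
We have proved
\begin{equation}\label{eq:entropy-rate}
 \sum_e\bE\Phi(\widehat r_e,\widetilde\lambda_e)\leq C\ep^4 .
\end{equation}
For \(a\geq0\) and \(b\in[1/2,3/2]\), one has
\((a-b)^2\leq4\Phi(a,b)+C(a-1)^4\), as is seen by separating \(a\leq2\) from
\(a>2\). Moreover, \(\widehat r-\one=\cO(\ep)\), and both \(\lambda\) and
\(\widetilde\lambda\) equal \(\one+\ep Sy+\cO(\ep^2)\). This proves the bound
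in \eqref{eq:intensity-error}. The limit there follows from
\eqref{eq:covariances}.

Next condition on the record up to time zero. Compare its continuation on
\((0,T']\) with the process of intensity \(\widetilde\lambda\) started from
\(y(0)\). By \eqref{eq:entropy-rate}, the mean relative entropy is at most
\(CT'\ep^4\). Pinsker's inequality bounds the mean total variation distance by
\(C\ep^2\sqrt{T'}\). The likelihoods with intensities \(\widetilde\lambda\) and
\(\lambda\) agree on records for which \(|\ep Sy|\leq1/2\) throughout. On a unit
interval, \(|y|\) exceeds its initial value by at most \(C\ep\) times one plus
the number of events. Therefore
\begin{equation}\label{eq:excursion}
 \bP\Bigl\{\sup_{0\leq t\leq T'}|\ep Sy(t)|>\tfrac14\Bigr\}
 \leq C_p(T'+1)\ep^p\qquad\text{for every }p .
\end{equation}
Taking \(p=4\), we find that the record is within \(C\ep^2\sqrt{T'+1}\) of the
process \eqref{eq:hawkes} started from \(y(0)\).

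It remains to remove this initial condition. Couple the last process with the
stationary Hawkes process by thinning the same Poisson measures \cite{BM}. For
both initial conditions, \(\ep\,\bE|y(0)|\leq C\). The expected \(\ell^1\)
distance \(D(t)\) between the two intensities is locally bounded and satisfies
\[
 D(t)\leq C\ee^{-ct/d}+\int_0^t\bar h(t-s)D(s)\dd s .
\]
Since \(\rho<1\), we can decrease \(c\), independently of \(d\), until
\(\int\bar h(t)\ee^{ct/d}\dd t<1\). Then \(D(t)\leq C\ee^{-ct/d}\). The two
processes differ after the time
\begin{equation}\label{eq:T0}
 T_0=(2/c)\,d\log d
\end{equation}
with probability at most \(\int_{T_0}^\infty D\leq C/d\). Take \(T'=T_0+T\)
and restrict all records to \((T_0,T_0+T]\). Stationarity gives \eqref{eq:tv}.
\end{proof}

\section{The time scale of the obstruction}\label{sec:obstruction}

A \emph{Poisson cluster process} is a locally finite superposition of
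independent configurations of labeled points, attached to the points of a
Poisson process. The immigrants themselves need not be counted. This class
contains every subset count of a stationary subcritical positive Hawkes
process \cite{HO}. Its counts in finitely many bounded windows form a compound
Poisson vector whose jumps have nonnegative integer coordinates. In this
section, ``compound Poisson'' always includes this restriction on the jumps.

\subsection{Counts in one block}

Let \(Y=\cN(0,Ld]\), where \(L\) is independent of \(d\).

\begin{proposition}[Block cumulants]\label{prop:cumulants}
For the tagged sphere, put \(k_j=\cum_j(Y)/d\). Then
\[
 \lim_{L\to\infty}\lim_{d\to\infty}\frac{k_2}L=1+\frac1{8m},\qquad
 \lim_{L\to\infty}\lim_{d\to\infty}\frac{k_3}L=1+\frac3{32m}.
\]
\end{proposition}

\begin{proof}
Put \(g_t=\ee^{t\cL}(r-1)\) and \(R(t)=\pi(g_0g_t)\). By reversibility, the
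density of two events at distance \(t\) is \(1+R(t)\). For three events with
successive gaps \(s,t\), it is \(\pi\{(1+g_s)J(1+g_t)\}\). The third factorial
cumulant density is therefore
\[
 \pi(g_sJg_t)-R(s+t)=R'(s+t)+\pi(g_0g_sg_t),
\]
where we used \(J=\cL+r\). Integrate over a window of length \(T=Ld\), convert
to ordinary cumulants, and integrate the term with \(R'\) by parts. The result
is
\begin{equation}\label{eq:cumulants}
\begin{aligned}
 \cum_2(Y)&=T+2\int_0^T(T-t)R(t)\dd t,\\
 \cum_3(Y)&=T+6\int_0^TtR(t)\dd t
 +6\int_0^T\!\!\int_0^T(T-s-t)_+\,\pi(g_0g_sg_t)\dd s\dd t .
\end{aligned}
\end{equation}

Let \(H=X^2-\Sigma\). Equation~\eqref{eq:tagged-moments} gives
\[
 r-1=\ep X-\tfrac12\ep^2H+\cO(\ep^3),\qquad
 J\xi=-\gamma(\ep X+\ep^2H)+\cO(\ep^3).
\]
The constants of order \(\ep^2\) are fixed here by \(\pi(r)=1\) and
\(\pi(J\xi)=0\). With \(X_1=X-\ep H\), it follows that
\[
 \cL H=-2\gamma\ep^2H+\cO(\ep^3),\qquad
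 \cL X_1=-\gamma\ep^2X_1+\cO(\ep^4).
\]
The semigroup contracts every \(L^p(\pi)\), so Duhamel's formula yields
\[
 g_{\tau d}=\ep\,\ee^{-\gamma\tau}X_1
 +\tfrac12\ep^2\ee^{-2\gamma\tau}H+\cO(\ep^3).
\]
We have \(\pi(X_1^2H)=8\alpha^4+O(\ep)\) and
\(\pi(X_1^3)=\ep(8\alpha^3-24\alpha^4)+O(\ep^2)\). Writing
\(p=\ee^{-\gamma s/d}\) and \(q=\ee^{-\gamma t/d}\), we obtain
\(R(t)=\ep^2\Sigma q+O(\ep^3)\) and
\[
 \pi(g_0g_sg_t)=\ep^4pq\{8\alpha^3-24\alpha^4+4\alpha^4(1+p+q)\}+O(\ep^5).
\]
Substitution in \eqref{eq:cumulants} gives the two limits
\(1+2\Sigma/\gamma\) and \(1+48\alpha^3(1-2\alpha)/\gamma^2\). By
\eqref{eq:parameters}, these are the stated values.
\end{proof}

For the tagged sphere, fix \(L\) so large that \(k_2-k_3\geq1\) for all large
\(d\), and put \(\delta=\ep\). For the gas, take \(L=1\) and \(\delta=1\). Moments
are not continuous in total variation, so we need a form of the obstruction
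that involves only bounded functions.

\begin{proposition}[Separation of one block]\label{prop:separation}
There is \(c_0>0\) such that, for all large \(d\), every compound Poisson
vector \(Y'\) indexed by \(\cE\) satisfies
\[
 \max_{|s|\leq2}\bigl|\bE\ee^{i\ep s\cdot Y}-\bE\ee^{i\ep s\cdot Y'}\bigr|
 \geq c_0\delta .
\]
\end{proposition}

\begin{proof}
Otherwise the maximum is \(o(\delta)\) along a sequence with \(d\to\infty\).
Let \(\nu\) be the L\'evy measure of \(\ep Y'\), and put
\(\psi(s)=\int(\ee^{is\cdot z}-1)\nu(\dd z)\). By
Proposition~\ref{prop:gauss}(ii), \(|\bE\ee^{i\ep s\cdot Y}|\) is bounded
below on \(|s|\leq2\). Hence \(\psi\) is within \(o(\delta)\) of the continuous
logarithm of this characteristic function.

Consider the tagged sphere. Proposition~\ref{prop:gauss}(ii), applied to
\(z^j\ee^{isz}\) for \(j\leq4\), shows that the fourth derivative of that
logarithm is \(O(\ep)\). Uniformly on \(|s|\leq2\), therefore,
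\begin{equation}\label{eq:psi}
 \psi(s)=iLs/\ep-\tfrac12k_2s^2-\tfrac i6\ep k_3s^3+O(\ep s^4)+o(\ep).
\end{equation}
For \(0<s\leq1\), we use the identities
\begin{align}
 \Re\{\psi(2s)-4\psi(s)\}&=2\int(1-\cos sz)^2\nu(\dd z),\label{eq:real}\\
 \Im\{2\psi(s)-\psi(2s)\}&=2\int\sin(sz)(1-\cos sz)\nu(\dd z).\label{eq:imag}
\end{align}
Averaging \eqref{eq:real} over \([0,s]\) and using \eqref{eq:psi} gives
\(\nu\{sz>1\}\leq C\ep s^4+o(\ep)\). Equations \eqref{eq:psi} and
\eqref{eq:imag} give
\[
 2\int\{\sin(sz)-\sin(s\ep)\}(1-\cos sz)\nu(\dd z)
 =\ep(k_3-k_2)s^3+O(\ep s^4)+o(\ep).
\]
Every jump of \(Y'\) is at least one, so \(\nu\) is carried by \(z\geq\ep\).
The integrand is thus nonnegative when \(sz\leq1\), and the left side is at
least \(-8\nu\{sz>1\}\). Dividing by \(\ep\), we obtain
\(s^3\leq Cs^4+o(1)\). This is false for a small fixed \(s\).

For the gas, \(\Re\psi(s)\to-\frac12s\cdot\Gamma s\), where \(\Gamma\) is the
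covariance of \(Z^\infty(1)\). For disjoint pairs \(e,f\),
Eq.~\eqref{eq:entries} gives
\[
 (\Sigma\ee^{-\gamma\tau})_{ef}
 =-\frac1{2(N-2)}\Bigl\{\ee^{-2N\tau}-\frac{\ee^{-4(N-1)\tau}}{N-1}\Bigr\}<0,
 \qquad\tau\geq0 .
\]
Hence \(\Gamma_{ef}<0\). Averaging \eqref{eq:real} along each coordinate axis
shows that \(\nu\{z_e>1\}+\nu\{z_f>1\}\to0\). Consequently
\[
 \Re\{\psi(\one_e-\one_f)-\psi(\one_e+\one_f)\}
 =2\int\sin z_e\sin z_f\,\nu(\dd z)\geq-o(1).
\]
The left side tends to \(2\Gamma_{ef}<0\), a contradiction.
\end{proof}

\subsection{Long records}

\begin{theorem}[Distance to the cluster class]\label{thm:cluster}
Let \(\mathcal D(T)\) be the infimum of the total variation distance from
\(\bP_T\) to the law on \((0,T]\) of a Poisson cluster process with label set
\(\cE\). Put \(T_*=d^2\) for the tagged sphere and \(T_*=d\) for the gas. As
\(d\to\infty\), with \(m\) or \(N\) fixed,
\[
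 \mathcal D(T)\longrightarrow
 \begin{cases}
 0,&T/T_*\to0,\\
 1-1/\ee,&T/T_*\to\infty .
 \end{cases}
\]
The same holds if the infimum is restricted to stationary processes.
\end{theorem}

\begin{proof}
For the tagged sphere, the first limit follows from
Theorem~\ref{thm:hawkes}. For the gas, compare with independent Poisson
processes of rate one. By convexity, the relative entropy is at most
\(T\sum_e\bE\Phi(r_e,1)\leq CT/d\), and Pinsker's inequality applies.

Next, \(\mathcal D(T)\leq1-1/\ee\) always holds. Let immigrants arrive at rate
\(1/\Lambda\), each followed by an independent copy of the record of length
\(\Lambda\). With probability \(\ee^{-1-T/\Lambda}(1-T/\Lambda)\), there is
exactly one immigrant in \((-\Lambda,T]\), and it lies in
\((T-\Lambda,0]\). On this event the window has law \(\bP_T\). Let
\(\Lambda\to\infty\).

Assume now that \(T/T_*\to\infty\). Let \(Y_1,\ldots,Y_n\) be the counts in
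\(n=\lfloor T/(Ld)\rfloor\) consecutive blocks, and write \(\mathbf Y\) for
their collection. Consider the total count \(|\mathbf Y|_1\) and the statistics
\begin{equation}\label{eq:test}
 f(\mathbf Y)=\frac1{2\ep}\sum_{k=1}^n
 \Re\bigl(\zeta_k\ee^{i\ep s_k\cdot Y_k}\bigr),\qquad
 |\zeta_k|=1,\quad|s_k|\leq2 .
\end{equation}
Each is 1-Lipschitz for the \(\ell^1\) norm, and is a sum of \(n\) block terms
of variance \(O(d)\). Put \(\Delta=c_0n\delta/(2\ep)\). We first show that
their standard deviations have a common bound \(\sigma\) with
\begin{equation}\label{eq:concentration}
 \sigma/\Delta\to0 .
\end{equation}

For the tagged sphere, collisions with a given normal act on \(v\cdot\hat n\)
alone, through a generator that does not depend on \(d\). Its loss rate is
bounded below. Its gain kernel, relative to the Gaussian law, is a constant
times \(|x-x'|\) times the Mehler kernel with correlation \((m-1)/(m+1)\).
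This kernel is square integrable and almost everywhere positive. By Weyl's
theorem, zero is an isolated eigenvalue of the one-dimensional generator, and
positivity makes it simple. Sum the resulting Poincar\'e inequalities over an
orthonormal frame, apply the Efron--Stein inequality, and average over frames.
This shows that \(\cL\) has spectral gap at least \(c/d\). By the Markov
property, the covariance of the terms in blocks \(k<l\) is then at most
\(Cd\,\ee^{-c(l-k-1)}\). We may take \(\sigma=C\sqrt{nd}\), and
\eqref{eq:concentration} follows from \(n/d\to\infty\).

For the gas, the same covariance argument applies to \(Z^\infty\), since the
process \(x\) has a spectral gap. By Proposition~\ref{prop:gauss}(ii), a sum of
\(j\) consecutive block terms has variance at most \(d(Cj+C_j\ep)\). Splitting
the full sum into such groups gives
\(\limsup\ep\sigma/n\leq Cj^{-1/2}\). Since \(j\) is arbitrary,
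\eqref{eq:concentration} follows.

Put \(b=\sqrt{\sigma\Delta}\), and let \(I\) be the interval of length \(b\)
centered at \(\bE|\mathbf Y|_1\). Then \(\bP\{|\mathbf Y|_1\in I\}\to1\). Let
\(\mathbf Y'\) be the block counts of any Poisson cluster process. Write it as
\(\mathbf Y''\) plus \(K\) large jumps, where \(\mathbf Y''\) collects the
jumps of \(\ell^1\) norm at most \(b\). The number \(K\) is Poisson. It is
independent of \(\mathbf Y''\) and of the sequence of large jumps. Let
\(\sigma_1^2=\Var|\mathbf Y''|_1\).

Suppose that \(\sigma_1^2\geq b\Delta\). The Berry--Esseen inequality for
Poisson sums \cite{KS} puts \(|\mathbf Y''|_1\) within \(Cb/\sigma_1\) of a
Gaussian variable of variance \(\sigma_1^2\), in Kolmogorov distance. Every
interval of length \(b\) then has probability at most \(C\sqrt{b/\Delta}\).
Adding the independent large jumps preserves this bound. In this case the
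event \(\{|\cdot|_1\in I\}\) shows that the total variation distance is
\(1-o(1)\).

Suppose instead that \(\sigma_1^2<b\Delta\). Each block of \(\mathbf Y''\) is
compound Poisson. By Proposition~\ref{prop:separation}, we can choose \(s_k\)
and \(\zeta_k\) in \eqref{eq:test} so that
\(\bE f(\mathbf Y'')\geq\bE f(\mathbf Y)+\Delta\). The Poincar\'e inequality
for Poisson functionals \cite[Theorem~18.7]{LP} bounds a variance by the mean
squared effect of one added jump, integrated over the L\'evy measure. Since
\(f\) is 1-Lipschitz, it gives \(\Var f(\mathbf Y'')\leq\sigma_1^2\). Define
\[
 A=\{\mathbf z:|\mathbf z|_1\in I,\
 f(\mathbf z)\leq\bE f(\mathbf Y)+\Delta/2\}.
\]
Chebyshev's inequality yields \(\bP\{\mathbf Y\in A\}\to1\) and
\(\bP\{\mathbf Y''\in A\}\leq4b/\Delta\). For \(K\geq1\) we use a chain
argument of the kind familiar from the Littlewood--Offord problem
\cite{Erdos}. Condition on \(\mathbf Y''\) and on an infinite sequence of large
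jumps. Each jump raises the total by more than \(b\), so at most one value of
\(K\) puts the total in \(I\). Hence
\begin{equation}\label{eq:chain}
 \bP\{\mathbf Y'\in A\}\leq\frac{4b}\Delta+\max_{j\geq1}\bP\{K=j\}.
\end{equation}
For a Poisson variable, \(\bP\{K=j\}\leq j^j\ee^{-j}/j!\leq1/\ee\) when
\(j\geq1\). All estimates are uniform in the cluster process, which proves the
second limit.
\end{proof}

\begin{proposition}[Sharpness of the Hawkes window]\label{prop:sharp}
In both models, \(\|\bP_T-\bQ_T\|\to1\) if \(d\to\infty\) and
\(T/d^2\to\infty\).
\end{proposition}

\begin{proof}
For the tagged sphere, \(\bQ_T\) is a cluster law. By the cluster formula for
cumulants \cite{HR}, its count in the \(n\) blocks has variance at most
\(nLd/(1-\eta)^2\). In the preceding proof we therefore have
\(\bE K\leq Cnd/b^2\to0\), and the right side of \eqref{eq:chain} tends to
zero.

For the gas we may assume \(T\leq d^3\), since the distance is nondecreasing
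in \(T\). With \(T_0\) from \eqref{eq:T0}, consider the statistic
\[
 W=\int_{(T_0,T]}|y^0(t^-)|^2\Bigl\{\sum_e\cN_e(\dd t)-M\dd t\Bigr\}.
\]
Under the collision law, \(y^0-y=\cO(\ep)\) on this interval, and the
martingale part of \(W\) has variance \(O(T)\). Equation~\eqref{eq:gas-rate}
and \(\pi(r_e)=1\) give
\[
 \sum_er_e-M=-\tfrac12\ep^2(|X|^2-\tr\Sigma)+\cO(\ep^3).
\]
By Proposition~\ref{prop:gauss}(i) and \eqref{eq:covariances},
\(W/(\ep^2T)\) tends in probability to \(-c_1\), where
\(c_1=\tr(\Sigma^2\Theta^2)>0\). Put \(\theta=\ep^4T\). In view of
\eqref{eq:excursion}, the event
\[
 W\leq-\tfrac12c_1\ep^2T,\qquad
 \int_{T_0}^T|y^0|^4\dd t\leq T\sqrt\theta,\qquad
 \sup_{[T_0,T]}|\ep Sy^0|\leq\tfrac12
\]
has probability tending to one.

Under the Hawkes law, \(\sup_{t\geq T_0}|\ep S(y-y^0)|\to0\) in probability.
On the displayed event, up to a set of vanishing probability, no coordinate is
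then clipped after \(T_0\), and the total intensity equals \(M\). There \(W\)
coincides with a local martingale whose bracket is at most \(MT\sqrt\theta\).
Stopping at this level of the bracket and applying Chebyshev's inequality
bounds the probability of the event by \(C/\sqrt\theta+o(1)\).
\end{proof}

\begin{remark}[The Poisson reference]
In both models, the distance to the Poisson law of rate one per label tends to
one as soon as \(T/d\to\infty\). Indeed, fix a label \(e\) and average
\(\cos\{\ep((Y_k)_e-Ld)\}\) over the blocks. The variance bounds above show
that this average tends to \(\exp\{-\frac12\Var Z_e^\infty(L)\}\). Under the
Poisson law it tends to the larger value \(\ee^{-L/2}\).
\end{remark}

\section{Comparison with low-dimensional results}\label{sec:comparison}

For \(m=1\), Proposition~\ref{prop:cumulants} gives the ratios \(9/8\) and
\(35/32\). These are the limits as \(d\to\infty\) of the first Sonine formulas
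(50b) and (50c) of \cite{VWT}. For general mass the difference is
\(-1/(32m)\), so the cumulant obstruction survives in high dimension. This is
consistent with Theorem~\ref{thm:hawkes}. A count over one relaxation time has
fluctuations of order \(d^{1/2}\), and an error of order \(d\) in its third
cumulant changes its skewness by only \(d^{-1/2}\). Detecting that change takes
about \(d\) such blocks.

The variance factors \((1-\kappa_a)^{-2}\) associated with \eqref{eq:gains} are
\[
 F_G=1,\qquad F_P=\frac98,\qquad F_C=1+\frac1{8(N-1)} .
\]
The three-dimensional simulation in \cite{HR}, at a window of fifty tagged
collision times, reports \(0.8943\), \(1.1224\) and \(1.0015\). The respective
intervals are \([0.7894,0.9992]\), \([1.1118,1.1330]\) and
\([0.9990,1.0041]\). Our tagged particle value lies in its interval, as does
the cycle value for any \(N\geq32\). The global value lies just outside. No
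parameter has been fitted, but the theorems do not apply to that Newtonian
system, and the comparison is only indicative.

The negative correlation between disjoint pairs is present in the Kac gas in
every dimension. Up to a common factor, their squared relative speeds are two
coordinates of a Dirichlet vector with total parameter \(k=(N-1)d/2\). Their
covariance density at lag zero is therefore
\[
 \pi(r_er_f)-1=\frac{\Gamma(k+1/2)^2}{\Gamma(k)\Gamma(k+1)}-1<0,
\]
by strict logarithmic convexity of the gamma function.

\section{Conclusion}\label{sec:conclusion}

In high dimension, the hard-sphere collision rule determines a Hawkes kernel
for each of the two kinetic models. The resulting process approximates the
whole equilibrium record for \(o(d^2)\) collision times, whereas the Poisson
reference fails after order \(d\). The excitation expresses what past
collisions reveal about the relative speeds.

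The cluster structure of positive models sets two different limits. For the
pair record it excludes negative covariances, and this is visible after order
\(d\) collision times. For the tagged sphere it orders the second and third
cumulants, and this is visible only after order \(d^2\).

Our constants depend on \(N\) or \(m\), and we have not made them explicit.
Bounds uniform in the particle number, numerical error bounds in dimensions two
and three, and the limiting distance on windows proportional to \(d^2\) are not
obtained here. We also leave open whether some other signed kernel describes
the gas on longer windows.

\end{document}
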